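# Anticipation Depth Determines the Stochastic Complexity of Optimizing through Smooth, Strongly Monotone Multi-Stage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bilevel optimization in which the lower level is a multi-stage game with observed moves. The *structure* of the game specifies when each move is made, which agent makes it, and which moves enter each agent's loss. The upper-level variable may enter every loss.

For every fixed structure, we determine the dimension-free complexity of finding an $\epsilon$-stationary point. With unbiased gradients of bounded variance it is $\Theta(\epsilon^{-4-2D/p})$, where $D$ is an explicit combinatorial invariant that we call the *anticipation depth*. With stochastic derivatives up to order $q$, the number $D$ is replaced by $(D+1-q)_+$. We assume that the reduced games of backward induction are strongly monotone and that each loss has a bounded gradient in the moves its agent anticipates. The gradient of a loss at depth $k$ has $k+p$ bounded derivatives in the moves, and certain mixed derivatives are also bounded. Constants depend on the structure and the regularity parameters.

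The known $\Theta(\epsilon^{-4-2/p})$ bilevel rate is the case of one move. A fully coupled general-sum game of horizon $H$ has $D=1$ under open-loop play and $D=H$ under feedback play. When distinct agents move one at a time, the smallest $D$ over all orders of play is one plus the cycle rank of their dependency graph.

## 1 Introduction

Incentive design, inverse dynamic games and the tuning of multi-stage learning systems lead to the problem

$$\min_{x\in\mathbb R^{d_x}}\ \varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\text{the subgame-perfect outcome of a game with losses } g_a(x,\cdot).\tag{1}$$

If the game has one move, this is ordinary bilevel optimization. We seek a random point $\hat x$ with $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$, using noisy derivatives of the losses.

The case of one strongly convex move is now understood. Kwon et al. (2023) showed that stochastic gradients suffice. Chen et al. (2026) recognized that method as a finite-difference scheme. By raising its order, they obtained $\tilde O(\epsilon^{-4-2/p})$ under $p$th-order smoothness in $y$. Gu et al. (2026) proved that the exponent is optimal for $p=1$, and Pan and Yang (2026) and Wu et al. (2026) did so for every $p$. Stochastic Hessian-vector products restore the single-level exponent $4$ (Ji et al., 2021).

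The finite-difference view thus puts a price of $\epsilon^{-2/p}$ on a derivative that the hyper-gradient needs and the oracle does not supply. We ask how many times this price must be paid for a given game. Differentiating backward induction takes one more derivative at every stage, but many of these derivatives cancel or are never used.

We answer the question for every structure. The answer is the anticipation depth $D$ of Definition 2.1, which is computed by repeatedly taking strong components of a directed graph.

**Main result.** *Fix a structure, a smoothness order $p\ge1$, an oracle order $q\ge1$, and constants $L\ge4\mu>0$ and $\Delta,\sigma>0$. Under Assumptions 2.1–2.4, the dimension-free complexity of Problem (1) for randomized algorithms is*

$$\Theta\Big(\Delta\sigma^2\,\epsilon^{-4-2(D+1-q)_+/p}\Big)\qquad\text{as }\epsilon\to0 .$$

Theorems 3.1 and 4.1 prove more. Each agent $a$ has its own depth $D_a$, and the same formula with $D_a$ gives the optimal number of calls to its loss. One algorithm attains all these bounds simultaneously. Hessian-vector products ($q=2$) remove exactly one unit of depth, so they give the single-level rate if and only if $D=1$.

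| Lower level | $D$ | Exponent of $1/\epsilon$ for $q=1$ |
|---|---|---|
| One move (the known bilevel case) | $1$ | $4+2/p$ |
| One agent, any number of stages | $1$ | $4+2/p$ |
| All moves simultaneous, as in open-loop play | $1$ | $4+2/p$ |
| Two or more fully coupled agents, all moving at each of $H$ stages | $H$ | $4+2H/p$ |
| Acyclic graph | $1$ | $4+2/p$ |
| Directed cycle of any length, in any order | $2$ | $4+4/p$ |
| Two-way path of $n$ moves, played from end to end | $n$ | $4+2n/p$ |
| The same path, in the best order | $\lceil\log_2(n+1)\rceil$ | $4+2\lceil\log_2(n+1)\rceil/p$ |
| Any graph of cycle rank $r$, in the best order | $r+1$ | $4+2(r+1)/p$ |

*Table 1: Optimal exponents under Assumptions 2.1–2.4. In the last five rows, each move has its own agent and its own stage.*

**Open problems.** We do not optimize the dependence on $L/\mu$, on $p$, or on the number of moves. Our lower bound also need not hold for subclasses with further restrictions, such as zero-sum games or games in which $x$ is excluded from the deepest loss.

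**Notations.** Norms are Euclidean for vectors and operator norms for tensors. We write $z=(x,y)$, $\partial F$ for the Jacobian in $z$, and $\partial_x^r\partial_y^bF$ for partial derivative tensors. We set $(s)_+=\max\{s,0\}$. The constant $C$ may change from line to line. It depends only on the structure and on $p,q,L,\mu$, and never on the dimensions.

## 2 Preliminaries

### 2.1 Problem Setup

A *structure* has a set of moves $V=\{1,\dots,n\}$. Move $i$ selects an unconstrained vector $y_i$, is made at stage $\tau(i)\in\{1,\dots,H\}$, and belongs to agent $o(i)$. Each agent moves at least once, and at most once per stage. Agent $a$ has one loss $g_a$, which depends on $x$ and on the moves in a set $S_a$ containing all its own moves. Agents observe the earlier stages, and the moves of each stage form a pure Nash equilibrium given the later play. The loss $f$ may depend on all variables, and we put $g_0=f$.

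The *dependency graph* $G$ on $V$ has an edge $l\to i$ when $l\in S_{o(i)}$ and $l\ne i$. Let $V_{>t}$ be the set of moves after stage $t$.

**Definition 2.1 (Anticipation depth).**

1. A *block* is a strong component of $G[V_{>t}]$ for some $t\ge0$. The *head* $R$ of a block $B$ is the set of its earliest moves, and $\tau(B)$ is their stage. The *children* of $B$ are the strong components of $G[B\setminus R]$. The blocks form a forest whose roots are the strong components of $G$.
2. Move $i$ *anticipates* a later move $l$ if a closed walk in $G[\{i\}\cup V_{>\tau(i)}]$ contains both. Let $A_i$ be the set of these moves. If $i$ is in the head of $B$, then $A_i$ is a union of children of $B$.
3. A child $B'$ of $B$ is *contested* if, for some $i$ in the head of $B$, we have $B'\subseteq A_i$ and the head of $B'$ contains a move not owned by $o(i)$.
4. Roots have depth $1$. A contested child has depth one more than its parent. Every other child has the depth of its parent.

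Let $D_a$ be the largest depth of a block whose head contains a move of $a$. Set $D_0=0$ and $D=\max_aD_a$.

Thus depth increases when a mover can influence a later decision, is affected by that decision, and does not control it alone.

**Example 2.1 (Sequential play).** Suppose all owners and all stages are distinct. Then heads are single moves and every child is contested. Hence $D$ is the height of the elimination forest of $G$, an object from sparse LU factorization (Eisenstat and Liu, 2005). The height of a strong component is one plus the height after deleting its first move. Minimizing over that move gives the recursion that defines cycle rank (Eggan, 1963), shifted by one. For symmetric graphs, the minimum of $D$ is therefore the treedepth.

**Example 2.2 (Depth can be smaller than height).** Suppose every loss depends on every move. If two agents both move at each of $H$ stages, every child is contested and $D=H$. If one agent makes all the moves, no child is contested and $D=1$. Simultaneous moves also matter. A directed cycle has $D=2$ under sequential play, but $D=1$ if its two earliest moves are simultaneous, since then every $A_i$ is empty.

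We next define response maps, starting from the leaves of the forest. The map $E_B$ acts on $z$ and overwrites only $y_B$. If $X$ is a union of strong components of some $G[V_{>t}]$, let $E_X$ apply their maps in topological order, with $E_\emptyset$ the identity. For a block $B$ with head $R$, put

$$M_B(z)=\Big(\nabla_{y_i}\big(g_{o(i)}\circ E_{B\setminus R}\big)(z)\Big)_{i\in R},\qquad E_B=E_{B\setminus R}\circ N_B,\tag{2}$$

where $N_B$ replaces $y_R$ by the root of $M_B$. The first assumption makes this root exist and be unique.

**Assumption 2.1 (Strong monotonicity).** Each $M_B$ is $\mu$-strongly monotone in $y_R$, for all values of the other variables.

For a head with one move, this says that the mover's reduced loss is $\mu$-strongly convex. For $k\ge0$, define

$$I_k=\{(0,b):1\le b\le k+p\}\ \cup\ \{(1,b):0\le b\le k\}.$$

**Assumption 2.2 (Smoothness of order $p$).** All losses are infinitely differentiable, and:

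1. $\|\partial_x^r\partial_y^b\nabla g_a\|\le L$ for all $(r,b)\in I_{D_a}$ and all $a$, including $a=0$.
2. $\|\nabla_yf\|\le L$ everywhere, and $\|\nabla_{y_{A_i}}g_{o(i)}\|\le L$ on the range of $E_{A_i}$ for every move $i$.

No bound is imposed on any other derivative. For a single move, these are the derivative bounds of Chen et al. (2026), with one common constant.

**Assumption 2.3 (Initialization).** We have $\varphi(0)-\inf\varphi\le\Delta$, and $\|\nabla g_a(0)\|\le L$ for all $a$, including $a=0$.

**Assumption 2.4 (Oracle of order $q$).** A call specifies a loss $g_a$, a point $z$, and $r\le q-1$ directions $v_1,\dots,v_r$ in $y$-space of norm at most one. Using fresh randomness, the oracle returns an unbiased estimate of $\partial_y^r\nabla g_a(z)[v_1,\dots,v_r]$ with variance at most $\sigma^2$.

So $q=1$ is the fully first-order model, and $q=2$ adds Hessian-vector and Jacobian-vector products. The *complexity* is the least $N$ such that, in all dimensions, some algorithm with at most $N$ calls achieves $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$ on every admissible instance and oracle. We write

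$$e_a=(D_a+1-q)_+,\qquad \psi_i=g_{o(i)}\circ E_{A_i}.$$

**Lemma 2.1.** *Under Assumption 2.1, every stage game of backward induction has a unique Nash equilibrium, which is the unique solution of its first-order conditions. The play after stage $t$ is given by $Z^t=E_{V_{>t}}$, so $\varphi(x)=f(E_V(x,0))$. If $X\supseteq A_i$ is a union of strong components of $G[V_{>\tau(i)}]$, then*

$$\nabla_{y_i}(g_{o(i)}\circ E_X)=(\nabla_{y_i}\psi_i)\circ E_X.\tag{3}$$

All proofs are in the appendices.

### 2.2 Comparison to Previous Works

**Bilevel complexity.** The closest results are those of Pan and Yang (2026) and Wu et al. (2026), which treat one move and $q=1$. Both apply high-order differences to the adjoint equation, building on Yang et al. (2023). Wu et al. also use geometric batch sizes and allow $p$ to grow. Our two basic routines use these ideas.

**Several levels.** Sato et al. (2021) differentiate through unrolled solvers, and Choe et al. (2023) represent multilevel programs as dataflow graphs. Giovannelli et al. (2025) analyze a trilevel method that uses stochastic third derivatives, and ask how the required effort is distributed among the levels. Our per-agent bounds answer the sample-complexity form of that question. Wang and Ma (2026) give a first-order method for chains of implicit responses. A feed-forward chain of minimizations is acyclic in our terminology.

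**Dynamic games.** Laine et al. (2023) observe that exact conditions for feedback Nash equilibria involve high-order derivatives of later policies. They and Khan et al. (2026) use approximations that drop such terms. We quantify the sampling cost of the exact solution concept. Decomposing a game along strong components appears in Koller and Milch (2003), for influence diagrams and a different graph.

## 3 The Nested Finite-Difference Method

### 3.1 Derivative Approximation via Finite Differences

Consider a quantity that depends on a point $z$ and possibly on some vectors of norm at most $C$. We call it *cheap* if, for every $\eta\in(0,1]$, it can be estimated with root-mean-square error $\eta$ using at most

$$C\sigma^2\eta^{-2-2e_a/p}+C(1+\sigma^2)\log^C\frac{3+\|z\|}{\eta}\tag{4}$$

calls to each loss $g_a$. An error of $C\eta$ is equally good, since $\eta$ can be rescaled.

The routine **Diff** estimates $\partial_y^b\nabla g_a(z)[v_1,\dots,v_b]$ for $b\le D_a$ and $\|v_l\|\le1$. Let $m=(b+1-q)_+$, and for $s\in\mathbb R^m$ put

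$$F(s)=\partial_y^{b-m}\nabla g_a\Big(x,\ y+\sum_{l\le m}s_lv_l\Big)[v_{m+1},\dots,v_b].$$

The oracle can sample $F$. Let $\omega_0,\dots,\omega_{m+p-1}$ be the interpolation weights satisfying $\sum_s\omega_sP(s)=P'(0)$ for all polynomials $P$ of degree less than $m+p$. With $\nu=\eta^{1/p}$, the routine returns

$$\nu^{-m}\sum_{s\in\{0,\dots,m+p-1\}^m}\omega_{s_1}\cdots\omega_{s_m}\,\widehat F(\nu s),\tag{5}$$

where each $\widehat F$ averages $1+\lceil\sigma^2\eta^{-2}\nu^{-2m}\rceil$ samples. For $m=0$ this is a plain mini-batch.

**Lemma 3.1.** *For $0\le b\le D_a$, the quantity $\partial_y^b\nabla g_a(z)[v_1,\dots,v_b]$ is cheap.*

The routine **Root** solves $Q(u)=0$, where $Q$ is $\mu$-strongly monotone and $\ell$-Lipschitz, with $2\mu\le\ell\le C$. It is given a ball about the origin that contains the root. Put $\rho=(1-\mu^2/\ell^2)^{1/4}$. Starting from $u_0=0$, it runs

$$u_{s+1}=\operatorname{Proj}\big(u_s-\mu\ell^{-2}\,\widehat Q(u_s)\big),\qquad s=0,\dots,K-1,\tag{6}$$

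where $\widehat Q(u_s)$ has accuracy $\eta_s=\min\{1,\eta\rho^{-(K-1-s)}\}$.

**Lemma 3.2.** *Suppose the ball has radius at most $C(1+\|z\|)$ and $Q(u)$ is cheap throughout it. Then the root is cheap, with $K=\lceil C\log((3+\|z\|)/\eta)\rceil$.*

### 3.2 The Proposed Algorithm

We must evaluate $\nabla\varphi$ without ever asking Diff for more than $D_a$ derivatives of $\nabla g_a$. Two identities make this possible. First, (3) gives

$$M_B=(\nabla_{y_i}\psi_i)_{i\in R}\circ E_{B\setminus R}.\tag{7}$$

So a mover differentiates only the responses it anticipates. The others need only be evaluated. Second, suppose a block $B'$ has a single move $i'$ as its head. Then $A_{i'}=B'\setminus\{i'\}$, and the first-order condition of $i'$ gives the envelope identity

$$\nabla(g_{o(i')}\circ E_{B'})=(\nabla\psi_{i'})\circ N_{B'}.\tag{8}$$

So an agent does not differentiate a response that it controls alone.

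**Algorithm 1 (Nested finite differences).** Let $L_\varphi$ be the Lipschitz bound in Lemma 3.3 below. Set $x_0=0$, $\eta_x=\epsilon/(2L_\varphi)$ and $T=\lceil8L_\varphi\Delta/\epsilon^2\rceil$. For $t=0,\dots,T-1$:

1. Compute an estimate $\Phi_t$ of $\nabla_x(f\circ E_V)(x_t,0)$ with accuracy $\epsilon/4$, recursively over the block forest:
   - Expand derivatives by (2), (7), (8), the chain rule and implicit differentiation.
   - Solve each nonlinear or linear system by Root.
   - Estimate each remaining directional derivative of a loss by Diff.
2. Set $x_{t+1}=x_t-\eta_x\Phi_t/\|\Phi_t\|$, with no step if $\Phi_t=0$.

Return a uniformly random point among $x_0,\dots,x_{T-1}$.

Appendix C specifies the recursion. It manipulates only vectors and never forms a matrix or tensor.

### 3.3 Complexity Analysis

**Lemma 3.3.** *Under Assumptions 2.1–2.4, $\nabla\varphi$ is $L_\varphi$-Lipschitz for some known $1\le L_\varphi\le C$, and $\nabla\varphi(x)$ is cheap.*

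**Theorem 3.1 (Upper bound).** *Under Assumptions 2.1–2.4 and for $\epsilon\le1$, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$. For every $a$, the number of calls to $g_a$ is at most*

$$C\Big(1+\frac{\Delta}{\epsilon^2}\Big)\Big(\sigma^2\epsilon^{-2-2e_a/p}+(1+\sigma^2)\log^C\frac{3+\Delta}{\epsilon}\Big).$$

**Remark 3.1.** For fixed $\Delta,\sigma>0$ and small $\epsilon$, this is $O(\Delta\sigma^2\epsilon^{-4-2e_a/p})$, with no logarithm. For $\sigma=0$ it is $\tilde O(\epsilon^{-2})$ for every fixed structure. Depth therefore raises the exponent only in the presence of noise.

## 4 A Matching Lower Bound for Every Structure

The structure is given, so we cannot arrange the moves in a convenient chain. A signal must travel along whatever walks exist, through agents who react to it strategically, and different routes could cancel. We avoid cancellation by building a game in which every strategy has nonnegative Taylor coefficients about the equilibrium.

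**The construction.** All moves are scalars. Fix an agent $a^*$, let $k=D_{a^*}$, and choose a move $j$ of $a^*$ in the head of a block of depth $k$. Let $\theta$ be smooth and compactly supported, with $\theta(s)=s$ for $|s|\le1$. For a small constant $c>0$, define

$$\bar g_a(y)=\frac12\sum_{o(i)=a}y_i^2-c\,\theta(s_a(y))-c\,\theta(s_a(y))^2,\qquad s_a(y)=\sum_{l\in S_a}y_l.\tag{9}$$

Let $\bar y$ be the outcome of this game. The game $\Gamma(\alpha,\delta)$ is obtained by subtracting

$$\alpha\,\delta^k\,\theta\big((y_j-\bar y_j)/\delta\big)^k\tag{10}$$

from the loss of $a^*$.

**Lemma 4.1 (Transmission).** *For every sufficiently small $c>0$, there are $c',\gamma>0$ and a smooth function $\Lambda$ near zero, with $\Lambda(0)=0$ and $\Lambda'(0)=\gamma$, such that the following holds. For all $\delta\in(0,1]$ and $|\alpha|\le c'\delta$, the game $\Gamma(\alpha,\delta)$ satisfies Assumption 2.1 with $\mu=1/2$ and the agents' bounds in Assumption 2.2(2) with $L=1$. Its outcome satisfies*

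$$y_j^*=\bar y_j+\Lambda(\alpha).$$

Thus a perturbation of size $\alpha\delta^k$ moves the outcome by order $\alpha$. We let $\alpha$ depend on $x$ and carry the informative part of a hard single-level function.

**Theorem 4.1 (Lower bound).** *Fix a structure, an agent $a^*$, orders $p,q\ge1$, and $L\ge4\mu>0$. There is $c_0>0$ with the following property. For all $\Delta,\sigma>0$, all sufficiently small $\epsilon$, and every $N$, let $d_x$ be sufficiently large. Consider any randomized algorithm that always makes at most $N$ calls, of which at most*

$$c_0\,\Delta\sigma^2\epsilon^{-4-2e_{a^*}/p}$$

*are to $g_{a^*}$. Then $\mathbb E\|\nabla\varphi(\hat x)\|>\epsilon$ on some instance satisfying Assumptions 2.1–2.4. In this instance all moves are scalars, and the oracles of all other losses are exact.*

Choosing $a^*$ with $D_{a^*}=D$ and combining this with Theorem 3.1 proves the main result.

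**Comparison to other lower bounds.** The single-level chain is due to Carmon et al. (2020). The Bernoulli oracle and the weights that isolate the informative link are due to Arjevani et al. (2023). Pan and Yang (2026) and Wu et al. (2026) hide that link in a small, rapidly varying perturbation of one lower-level loss. We follow their reduction, including the simulation argument of Wu et al. The new step is Lemma 4.1, which gains one factor of $\delta$ for each contested child in an arbitrary structure.

## 5 Conclusions and Future Works

For smooth, strongly monotone multi-stage games satisfying our assumptions, the structure enters the optimal accuracy exponent only through its anticipation depth. In particular, changing the order of play can change the exponent, and the best sequential order for distinct agents is governed by cycle rank. It remains to find the corresponding invariant when losses are tied by zero-sum relations, or when agents observe only some earlier moves.

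## A Proof of Lemma 2.1

By induction on the forest, the values written by $E_B$ depend only on $x$ and on the in-neighbors of $B$ outside $B$. Hence $E_X(z)$ solves a triangular system: it is the unique point that agrees with $z$ outside $X$ and is fixed by the map of every component of $X$. Also, $M_B$ does not depend on $y_{B\setminus R}$. So a point is fixed by $E_B$ exactly when it is fixed by the maps of the children and is a zero of $M_B$.

**Proof of (3).** Let $X_0$ be the set of moves in $X$ from which $i$ is reachable in $G[X\cup\{i\}]$. It is a union of components. It contains $A_i$, the set $S_{o(i)}\cap X$, and all of its own in-neighbors in $X$.

No edge goes from $A_i\cup\{i\}$ to $X_0\setminus A_i$, since its endpoint would lie on a closed walk through $i$. Thus the coordinates of $E_X(z)$ in $X_0\setminus A_i$ do not depend on $y_i$.

Write $z[v]$ for $z$ with $y_i$ replaced by $v$. The points $E_X(z[v])$ and $E_{A_i}(E_X(z)[v])$ agree outside $X$ and on $X_0\setminus A_i$. On $A_i$ they solve the same triangular system, so they agree there too. Consequently

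$$g_{o(i)}(E_X(z[v]))=\psi_i(E_X(z)[v]).\tag{11}$$

Differentiating at $v=y_i$ proves (3).

**Backward induction.** Suppose the play after stage $t$ is $Z^t=E_{V_{>t}}$, which is true for $t=H$. Put $w=Z^t(z)$. Let $i$ be a move of stage $t$, lying in the head $R$ of a block $B$.

Apply (11) with $X=V_{>t}$ at $z$, and with $X=B\setminus R$ at $w$. Since $E_{B\setminus R}(w)=w$, we get

$$g_{o(i)}(Z^t(z[v]))=\psi_i(w[v])=g_{o(i)}(E_{B\setminus R}(w[v])).$$

This is strongly convex in $v$ by Assumption 2.1. So the moves of stage $t$ form a Nash equilibrium exactly when their first-order conditions hold, that is, when $M_B(w)=0$ for every block with $\tau(B)=t$. Equivalently, $w$ is fixed by the map of every strong component of $G[V_{>t-1}]$. Given the earlier moves, the only such point is $E_{V_{>t-1}}(z)$. ∎

## B Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Without noise, formula (5) returns $\partial_1\cdots\partial_mF(0)$ for every polynomial $F$ of total degree less than $m+p$. The derivatives of our $F$ of order $m+p$ are bounded by $C$, because $b+p\le D_a+p$. Taylor's theorem bounds the bias by $C\nu^{-m}\nu^{m+p}=C\eta$. The batch size makes the standard deviation at most $C\eta$. Since $m\le e_a$, the number of calls is at most $C(1+\sigma^2\eta^{-2-2e_a/p})$. ∎

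**Lemma 3.2.** The exact version of (6) is a contraction with factor $\rho^2$ and fixes the root. By Minkowski's inequality, the root-mean-square errors $\varepsilon_s$ satisfy $\varepsilon_{s+1}\le\rho^2\varepsilon_s+C\eta_s$. Hence

$$\varepsilon_K\le C\rho^{2K}(1+\|z\|)+\frac{C\eta}{1-\rho}\le C\eta .$$

For every exponent $\beta\ge2$ we have $\sum_s\eta_s^{-\beta}\le K+C\eta^{-\beta}$. Summing (4) over the iterations therefore gives another bound of the form (4). ∎

## C Proofs of Lemma 3.3 and Theorem 3.1

We track smoothness and cost together, using three classes of maps of $z$.

- $\mathcal A_k$ consists of smooth vector-valued maps $F$ such that $\|F(0)\|\le C$, $\|\partial_x^r\partial_y^bF\|\le C$ for $(r,b)\in I_k$, and $\partial_y^bF(z)[v_1,\dots,v_b]$ is cheap for $0\le b\le k$.
- $\mathcal M_k$ consists of matrix-valued maps $P$ with $\|P\|\le C$ and $Pw\in\mathcal A_k$, uniformly over constant unit vectors $w$.
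- $\mathcal B_k$, for $k\ge1$, consists of the $F\in\mathcal A_k$ with $\partial F^\top\in\mathcal M_{k-1}$.

The classes shrink as $k$ grows. They are closed under sums, stacking, and taking blocks of coordinates. An *update* is a map of the form $E(z)=(x,Y(z))$.

We repeatedly use a *plug-in rule*. Suppose $Q(u)$ is cheap and $C$-Lipschitz on a known product of balls, and some $u^*$ in that set is cheap. Then $Q(u^*)$ is cheap: estimate $u^*$, project onto the set, and estimate $Q$ there with fresh samples. The balls have radius $C(1+\|z\|)$ for evaluation points and radius $C$ for directions. The variable $x$ is always known exactly.

**Lemma C.1.**

1. *If $F\in\mathcal A_k$ and $E\in\mathcal A_k$ is an update, then $F\circ E\in\mathcal A_k$. Likewise $P\circ E\in\mathcal M_k$ for $P\in\mathcal M_k$.*
2. *If $P\in\mathcal M_k$, $F\in\mathcal A_k$ and $\|F\|\le C$, then $PF\in\mathcal A_k$. In particular, $\mathcal M_k$ is closed under products.*
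3. *If $P\in\mathcal M_k$ and $w^\top Pw\ge\mu\|w\|^2$ for all $w$, then $P^{-1}\in\mathcal M_k$.*
4. *Let $k\ge1$, and let $M\in\mathcal A_k$ be $\mu$-strongly monotone in $y_R$. The update $N$ that replaces $y_R$ by the root of $M$ lies in $\mathcal A_k$.*

*Proof.* (1) Let $(r,b)\in I_k$. By the chain rule, $\partial_x^r\partial_y^b(F\circ E)$ is a sum of tensors $\partial_x^{r'}\partial_y^{b'}F\circ E$ applied to derivatives of $Y$ with indices in $I_k$. Either $r'=r$ and $b'\le b$, or $r=1$, $r'=0$ and $b'\le k+1\le k+p$. So every factor is bounded.

For $r=0$ and $b\le k$, each term has the form $\partial_y^{b'}F(x,Y(z))[w_1,\dots,w_{b'}]$ with $b'\le k$. The point $Y(z)$ is cheap, and the $w_l$ are cheap and bounded. The term is Lipschitz in these inputs because $b'+1\le k+p$. The plug-in rule applies.

(2) Leibniz's rule gives the derivative bounds. Each term of a directional derivative is a directional derivative of $P$ applied to a cheap bounded vector. The plug-in rule applies again.

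(3) For a unit vector $w$, the vector $P^{-1}w$ has norm at most $1/\mu$ and is the root of $u\mapsto Pu-w$. It is cheap by Lemma 3.2. Every derivative of $P^{-1}$ is a signed sum of products whose factors are $P^{-1}$ and derivatives of $P$ of no larger index. This gives the bounds. To estimate such a product applied to $w$, apply the factors from right to left.

(4) The root $u(z)$ has norm at most $C(1+\|z\|)$ by strong monotonicity, and it is cheap by Lemma 3.2. Let $J=\partial_{y_R}M$. Since $k\ge1$, we have $J\in\mathcal M_0$, so $J^{-1}\in\mathcal M_0$ by (3).

Differentiate $M\circ N=0$ with an index $(r,b)\in I_k$. This expresses $\partial_x^r\partial_y^bu$ as $-J^{-1}\circ N$ applied to chain-rule terms as in (1), which contain only lower-order derivatives of $u$. Induction on $r+b$ gives both the bounds and the estimators. ∎

**Lemma C.2.** *In parts 1–3, let $k\ge1$.*

1. *If $F\in\mathcal B_k$ and $E\in\mathcal B_k$ is an update, then $F\circ E\in\mathcal B_k$.*
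2. *If $\nabla\psi\in\mathcal A_k$, then $\nabla_{y_i}\psi\in\mathcal B_k$.*
3. *In Lemma C.1(4), if $M\in\mathcal B_k$, then $N\in\mathcal B_k$.*
4. *Let $k\ge0$ and $\nabla g\in\mathcal A_k$. Suppose $E\in\mathcal B_{k+1}$ overwrites only $y_X$, and $\|(\nabla_{y_X}g)\circ E\|\le C$. Then $\nabla(g\circ E)\in\mathcal A_k$.*

*Proof.* (1) Apply Lemma C.1 to $\partial(F\circ E)^\top=\partial E^\top\,(\partial F^\top\circ E)$.

(2) Symmetry of the Hessian gives $\partial(\nabla_{y_i}\psi)^\top w=\partial_{y_i}\nabla\psi[w]$. This is a bounded member of $\mathcal A_{k-1}$.

(3) Let $\Pi$ set the coordinates $y_R$ to zero. Implicit differentiation gives $\partial u^\top=-(\Pi\,\partial M^\top J^{-\top})\circ N$. The matrix $J^\top$ is a block of $\partial M^\top$, so Lemma C.1 puts this expression in $\mathcal M_{k-1}$.

(4) Split $(\nabla g)\circ E=F_1+F_2$, where $F_1$ is its part on the coordinates $y_X$. The other rows of $\partial E$ are rows of the identity, so $\nabla(g\circ E)=\partial E^\top F_1+F_2$. Since $F_1$ is bounded, Lemma C.1(1) and (2) apply. ∎

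**Proof of Lemma 3.3.** We prove the following from the leaves up. For every block $B$ of depth $k$ with head $R$,

$$\nabla\psi_i\in\mathcal A_k\ \ (i\in R),\qquad N_B\in\mathcal B_k,\qquad E_B\in\mathcal B_k.\tag{12}$$

Fix $i\in R$ and let $a=o(i)$. Since $D_a\ge k$, Lemma 3.1 gives $\nabla g_a\in\mathcal A_k$.

*Case 1: every child in $A_i$ is contested.* These children have depth $k+1$, so $E_{A_i}\in\mathcal B_{k+1}$. Lemma C.2(4) and Assumption 2.2(2) give $\nabla\psi_i\in\mathcal A_k$.

*Case 2: some child $B'\subseteq A_i$ is not contested.* Its head is then a single move $i'$ of $a$. Any two moves of $a$ are joined by edges in both directions, so all later moves of $a$ lie in $B'$. Hence every child in $X=A_i\setminus B'$ is contested.

Each child in $X$ reaches $i$ through a move in $S_a$, so it also reaches $i'$. Thus $B'$ comes last in topological order, and

$$\psi_i=\chi\circ E_X,\qquad \chi=g_a\circ E_{B'},\qquad E_X\in\mathcal B_{k+1}.$$

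By (8) and the induction hypothesis, $\nabla\chi\in\mathcal A_k$. By the chain rule, $(\nabla_{y_X}\chi)\circ E_X$ is a bounded matrix applied to $(\nabla_{y_{A_i}}g_a)\circ E_{A_i}$, so it is bounded. Lemma C.2(4) again gives $\nabla\psi_i\in\mathcal A_k$.

All children have depth at least $k$, so $E_{B\setminus R}\in\mathcal B_k$. By (7) and Lemma C.2(1) and (2), we have $M_B\in\mathcal B_k$. Lemma C.2(3) and (1) now give (12).

In particular $E_V\in\mathcal B_1$. Lemma C.2(4) yields $\nabla(f\circ E_V)\in\mathcal A_0$. Since $(1,0)\in I_0$, this proves both claims. ∎

**Proof of Theorem 3.1.** As in Cutkosky and Mehta (2020), a normalized step satisfies

$$\varphi(x_{t+1})\le\varphi(x_t)-\eta_x\|\nabla\varphi(x_t)\|+2\eta_x\|\Phi_t-\nabla\varphi(x_t)\|+\tfrac12L_\varphi\eta_x^2 .$$

Summing and taking expectations gives

$$\mathbb E\|\nabla\varphi(\hat x)\|\le\frac{\Delta}{\eta_xT}+\frac\epsilon2+\frac{L_\varphi\eta_x}2\le\epsilon .$$

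Every iterate has norm at most $T\eta_x\le4\Delta/\epsilon+1$. Multiplying (4) by $T$ gives the count. ∎

## D Proof of Lemma 4.1

**Step 1: the assumptions hold globally.** Let $|\alpha|\le c\delta$. Write $F=O_h(c)$ if $F$ and its $y$-derivatives up to order $h$ are bounded by $Cc$. Each loss of $\Gamma(\alpha,\delta)$ satisfies

$$\nabla_y\Big(g_a-\tfrac12\textstyle\sum_{o(l)=a}y_l^2\Big)=O_{D_a}(c).$$

For $a^*$, this uses $|\alpha|\delta^{k-b}\le c$ for $b\le k+1$.

Let $\pi_i$ be the sum of $y_l^2/2$ over the moves $l$ of $o(i)$ with $\tau(l)\le\tau(i)$. We claim that, for small $c$, every block $B$ of depth $h$ with head $R$ has well-defined maps satisfying

$$\nabla_y(\psi_i-\pi_i)=O_h(c)\ \ (i\in R),\qquad (N_B)_R=O_h(c),\qquad (E_B)_B=O_h(c).\tag{13}$$

We induct from the leaves, with the two cases of Appendix C. In Case 1, the values written by $E_{A_i}$ are $O_{h+1}(c)$. They include all later moves of $o(i)$, so the chain rule gives the first claim.

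In Case 2, we have $\pi_{i'}=\pi_i+y_{i'}^2/2$. Then (8) and the induction hypothesis give $\nabla_y(\chi-\pi_i)=O_h(c)$. The map $E_X$ leaves $\pi_i$ unchanged and writes values that are $O_{h+1}(c)$, so the first claim follows again.

By (7), $M_B=y_R+O_h(c)$. Since $h\ge1$, this is $1/2$-strongly monotone for small $c$. Its root is $O_h(c)$ by implicit differentiation, and the chain rule gives the last claim of (13).

On the range of $E_{A_i}$ all moves in $A_i$ are $O(c)$, so $\|\nabla_{y_{A_i}}g_{o(i)}\|\le Cc\le1$ there. We also record that $\bar y=O(c)$. Finally, by (3), the first-order conditions of each stage have the form $y_i+O_1(c)=0$.

**Step 2: the outcome does not depend on $\delta$.** Let $y^\alpha$ be the outcome of $\Gamma(\alpha,1)$ and put $\Lambda(\alpha)=y^\alpha_j-\bar y_j$. By the implicit function theorem, $\Lambda$ is smooth near zero, and $\Lambda(0)=0$. Choose $c'\le c$ so that $|\alpha|\le c'\delta$ implies $|\Lambda(\alpha)|<\delta$. The losses of $\Gamma(\alpha,\delta)$ and $\Gamma(\alpha,1)$ then agree near $y^\alpha$.

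Suppose the maps $Z^t$ of the two games agree near $y^\alpha$, which is true for $t=H$. Then so do their first-order conditions at stage $t$. For histories near that of $y^\alpha$, the stage equilibrium of $\Gamma(\alpha,1)$ stays in this neighborhood by continuity. It therefore solves the conditions of $\Gamma(\alpha,\delta)$, whose solution is unique by Lemma 2.1. So the maps $Z^{t-1}$ agree near $y^\alpha$. At $t=0$, the outcomes coincide.

It remains to prove $\Lambda'(0)>0$.

**Step 3: all strategies have nonnegative coefficients.** Work in $\Gamma(\alpha,1)$ and put $u=y-\bar y$. Near $(\alpha,u)=0$, up to additive constants,

$$g_a=\sum_{o(i)=a}\big(\tfrac12u_i^2+\bar y_iu_i\big)-W_a,\qquad W_a=c_as_a(u)+c\,s_a(u)^2+\mathbf 1_{a=a^*}\,\alpha u_j^k,$$

where $c_a=c(1+2s_a(\bar y))>0$.

Identify smooth functions with their formal Taylor series in $(\alpha,u)$ at zero. Write $F\succeq F'$ for coefficientwise inequality, and $F\gtrsim F'$ if $F\succeq\beta F'$ for some $\beta>0$. Among nonnegative series, these relations are preserved by products, by differentiation, and by substitution of series without constant term.

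Let $Y^t$ overwrite the moves of stage $t$ by their equilibrium values. Then $Z^{t-1}=Z^t\circ Y^t$, and $Z^s\circ Z^t=Z^t$ for $s\ge t$. All these maps preserve $\alpha$ and fix the origin. Define

$$W_a^t=\sum_{o(i)=a,\ \tau(i)\le t}\big(\tfrac12u_i^2+\bar y_iu_i\big)-g_a\circ Z^t,$$

so that $W_a^H=W_a$. The first-order condition of a move $i$ of stage $t$ reads

$$Y_i^t=(\partial_iW^t_{o(i)})\circ Y^t-\bar y_i.\tag{14}$$

For $\tau(l)<t$, the chain rule gives

$$\partial_lW_a^{t-1}=(\partial_lW_a^t)\circ Y^t+\sum_{\tau(m)=t,\ o(m)\ne a}\big((\partial_mW_a^t)\circ Y^t\big)\,\partial_lY_m^t.\tag{15}$$

The term for the agent's own move is absent because it cancels by (14).

We claim that $\partial_lW_a^t\succeq0$ and $Y^t\succeq0$ for all $t$. Assume the first statement at stage $t$; it holds at $t=H$. Then (14) is a system $Y=JY+F(\alpha,u,Y)$ for the moves of stage $t$. Here $J$ is a constant matrix with nonnegative entries, and $F\succeq0$ has no constant term and no term of total degree one in $Y$ alone.

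By Step 1, $\|J\|\le Cc<1$, so $(I-J)^{-1}=\sum_sJ^s$ has nonnegative entries. Solving $Y=(I-J)^{-1}F$ degree by degree gives $Y^t\succeq0$. Then (15) gives the first statement at stage $t-1$, proving the claim.

Dropping the sum in (15) shows that $\partial_lW_a^t\succeq(\partial_lW_a)\circ Z^t$ for $\tau(l)\le t$. Insert this in (14) and compare nonconstant terms. We obtain

$$Z_i^t\gtrsim Z_l^t\quad\text{if }l\to i\text{ and }t<\tau(i),\qquad\qquad Z_j^t\gtrsim\alpha(Z_j^t)^{k-1}\quad\text{if }t<\tau(j).\tag{16}$$

**Step 4: a lower bound on an agent's incentive.** Fix an agent $a$, and call the moves of other agents *foreign*. Let $\tilde Y^t$ equal $Y^t$, except that the move of $a$ at stage $t$, if any, is set to $u_i=0$. Let $\tilde Z^H$ be the identity and $\tilde Z^{t-1}=\tilde Z^t\circ\tilde Y^t$. These maps describe play in which $a$ stops reacting while the others keep their strategies.

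We have $0\preceq\tilde Z^t\preceq Z^t$, and $\tilde Z^s\circ\tilde Z^t=\tilde Z^t$ for $s\ge t$. Hence

$$Z^s\circ\tilde Z^t\succeq\tilde Z^t\qquad(s\ge t).\tag{17}$$

For a foreign move $m$ after stage $t$, we have $\tilde Z_m^t=Z_m^{\tau(m)-1}\circ\tilde Z^t$. Together with (16) and (17), this gives

$$\tilde Z_m^t\gtrsim\tilde Z_l^t\quad\text{if }l\to m,\ m\text{ is foreign, and }t<\tau(m).\tag{18}$$

The derivatives of $W_a\circ\tilde Z^t$ obey the recursion (15), with substitution of $\tilde Y^t$ in place of $Y^t$. Since $\tilde Y^t\preceq Y^t$, backward induction yields

$$\partial_lW_a^t\succeq\partial_l(W_a\circ\tilde Z^t)\qquad(\tau(l)\le t).\tag{19}$$

**Step 5: each contested child lowers the degree by one.** Say that a block $B$ has *degree $r$* if

$$Z_m^s\gtrsim\alpha\,(Z_{m'}^s)^r\qquad\text{for all }m,m'\in B\text{ and }s<\tau(B).$$

It suffices to check one pair $m,m'$ at $s=\tau(B)-1$. The other pairs follow from (16) and strong connectivity, and smaller $s$ follow by substitution. In particular, a parent has every degree that one of its children has. By (16), the block whose head contains $j$ has degree $k-1$.

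Suppose a contested child $B'$ of $B$ has degree $r\ge1$. We show that $B$ has degree $r-1$. Let $R$ be the head of $B$, and let $i\in R$ witness that $B'$ is contested. Put $a=o(i)$, $t=\tau(B)$ and $s=\tau(B')-1$. Let $m$ be a foreign move in the head of $B'$.

Take a path from $m$ to $i$ through $B\setminus R$, and stop just before its first move owned by $a$. This gives a path of foreign moves from $m$ to some $m^*\in S_a$. By (18),

$$W_a\circ\tilde Z^t\gtrsim\tilde Z_{m^*}^t\gtrsim\tilde Z_m^t=Z_m^s\circ\tilde Z^t.\tag{20}$$

Next take a path $i=l_0\to l_1\to\dots\to l_h\to m'$ through $B\setminus R$, where $m'$ is its first move in $B'$. The moves $l_1,\dots,l_h$ are foreign. Indeed, a move of $a$ among them would reach $B'$ and be reachable from $B'$ through $m^*$, so it would lie in $B'$. By (16), (17) and (18),

$$Z_{m'}^s\circ\tilde Z^t\gtrsim Z_{l_h}^s\circ\tilde Z^t\succeq\tilde Z_{l_h}^t\gtrsim\tilde Z_i^t=u_i.\tag{21}$$

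Since $B'$ has degree $r$, (20) and (21) give $W_a\circ\tilde Z^t\gtrsim\alpha u_i^r$. By (19), $\partial_iW_a^t\gtrsim\alpha u_i^{r-1}$. Then (14) gives $Z_i^{t-1}\gtrsim\alpha(Z_i^{t-1})^{r-1}$, so $B$ has degree $r-1$.

The path from the block of $j$ to its root passes through exactly $k-1$ contested children. Hence the root has degree $0$. This says that $\Lambda=Z_j^0\gtrsim\alpha$, so $\gamma=\Lambda'(0)>0$. ∎

## E Proof of Theorem 4.1

Multiplying all losses by $2\mu$ leaves the outcome unchanged and rescales $\epsilon,\Delta,\sigma$. It therefore suffices to treat $\mu=1/2$ and $L=2$. Write $e=e_{a^*}$.

**The chain.** Carmon et al. (2020) construct $F(w)=\sum_{i=1}^T\ell(w_{i-1},w_i)$ on $\mathbb R^T$, with $w_0=1$, having the following properties (see also Arjevani et al., 2023):

1. The function $\ell$ is smooth, it and each of its derivatives are bounded, and $\ell(s,\cdot)=0$ for $|s|\le1/2$.
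2. $F(0)-\inf F\le12T$, $\|\nabla F\|\le23\sqrt T$, and $\|\nabla^2F\|\le C$.
3. If $|w_T|<1$, then some $l$ has $|w_l|<1$ and $|\partial_lF(w)|>1$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1/4,1/4]$, and equal to $1$ outside $(-1/2,1/2)$. Define

$$\Sigma_i(w)=\sum_{l\ge i}\beta(w_l)^2,\qquad F_1(w)=\sum_{i=1}^T\big(1-\beta(\Sigma_i(w))\big)\,\ell(w_{i-1},w_i),\qquad F_0=F-F_1.$$

The $i$th term of $F_1$ vanishes with all its derivatives unless $|w_{i-1}|>1/2$ and $\Sigma_i\le1/2$. The second condition forces $|w_l|<1/2$ for all $l\ge i$, so at most one term is active. For that term, $\|\nabla\Sigma_i\|^2\le C\Sigma_i\le C$, and $\nabla^2\Sigma_i$ is diagonal and bounded. Hence $F_1$, $\nabla F_1$ and $\nabla^2F_1$ are bounded independently of $T$.

The definitions also give a locality property. On the open set

$$O_m=\{w:|w_l|<1/4\text{ for all }l>m\},$$

the function $F_0$ depends only on $w_1,\dots,w_m$, and $F_1$ only on $w_1,\dots,w_{m+1}$.

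Let $U\in\mathbb R^{d_x\times T}$ have orthonormal columns $U_l$. Put $R_0=230\sqrt T$ and $\varrho(v)=v/s$, where $s=\sqrt{1+\|v\|^2/R_0^2}$. Then $\partial\varrho=(I-\varrho\varrho^\top/R_0^2)/s$ and $\|\partial^2\varrho\|\le C/R_0$. The function $\hat F(v)=F(U^\top\varrho(v))+\|v\|^2/10$ satisfies

$$|\langle U_T,\varrho(v)\rangle|<1\quad\Longrightarrow\quad\|\nabla\hat F(v)\|>1/2.\tag{22}$$

Indeed, if $\|v\|\ge R_0/2$, the gradient norm is at least $23\sqrt T(1-2/\sqrt5)>1/2$. Otherwise $s\le\sqrt5/2$, and the index $l$ of property 3 gives $|\langle U_l,\nabla\hat F\rangle|\ge(1-1/20)/s-s/5>1/2$.

**The instance.** Fix $c$ small enough for Lemma 4.1, and so that the terms of (9) containing $\theta$ contribute at most $1/2$ to each bound in Assumptions 2.2(1) and 2.3. For a small constant $\kappa>0$ chosen next, set

$$\lambda=\frac{8\epsilon}\kappa,\qquad T=\Big\lfloor\frac{\Delta}{13\kappa\lambda^2}\Big\rfloor,\qquad \delta=\begin{cases}\lambda^{1/p},&e>0,\\ 1,&e=0.\end{cases}$$

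For small $\epsilon$ we have $\lambda\le\delta\le1$ and $T\ge1$. With $w(x)=U^\top\varrho(x/\lambda)$, define

$$h_0(x)=\kappa\lambda^2F_0(w(x))+\frac{\kappa}{10}\|x\|^2,\qquad h_1(x)=\kappa\lambda^2F_1(w(x)).$$

The upper-level loss is $f(x,y)=h_0(x)+y_j-\bar y_j$. The lower level is $\Gamma(\alpha(x),\delta)$ with $\alpha=h_1/\gamma$.

Let $\Psi(x,y)$ denote the perturbation (10). For $r\le2$ and $b\le k+p+q$,

$$\|\partial_x^r\partial_y^b\Psi\|\le C\kappa\lambda^{2-r}\delta^{k-b}.\tag{23}$$

Assumption 2.2(1) concerns three ranges of derivatives of $\Psi$: $r=0$ with $b\le k+p+1$, $r=1$ with $b\le k+p$, and $r=2$ with $b\le k$. Since $\lambda\le\delta^p$, the bound (23) is at most $C\kappa$ in each range. Also $\|\nabla^2h_0\|\le C\kappa$ and $\nabla h_0(0)=0$. A small $\kappa$ thus gives Assumption 2.2(1) and the gradient bounds at the origin, with $L=2$.

Since $|\alpha|\le C\kappa\lambda^2\le c'\delta$ for small $\epsilon$, Lemma 4.1 applies. Together with $\|\nabla_yf\|=1$, it gives Assumptions 2.1 and 2.2(2), and

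$$\varphi=h_0+\Lambda(h_1/\gamma).$$

Now $h_0+h_1=\kappa\lambda^2\hat F(\cdot/\lambda)$, while $\Lambda(\alpha)=\gamma\alpha+O(\alpha^2)$ and $\Lambda'(\alpha)=\gamma+O(\alpha)$. So $\varphi$ differs from $h_0+h_1$ by $O(\lambda^4)$ in value and by $O(\lambda^3)$ in gradient, uniformly in $x$. For small $\epsilon$, it follows that $\varphi(0)-\inf\varphi\le13\kappa\lambda^2T\le\Delta$. By (22),

$$|w_T(x)|<1\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge\kappa\lambda/4=2\epsilon.\tag{24}$$

**The oracle.** All losses other than $g_{a^*}$ have exact oracles. At each call to $g_{a^*}$, draw a fresh $\xi\sim\mathrm{Bernoulli}(\varpi)$ and return the requested derivative of

$$\bar g_{a^*}-(\xi/\varpi)\Psi.$$

This is unbiased. For $r\le q-1$, (23) gives $\|\partial_y^r\nabla\Psi\|\le C\kappa\lambda\delta^{e}\le C\epsilon^{1+e/p}$. The variance is therefore at most $\sigma^2$ if we take $\varpi=C\epsilon^{2+2e/p}/\sigma^2$. This is at most one for small $\epsilon$.

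**The information bound.** Draw $U$ uniformly at random. Let $U^{(m)}$ be $U$ with all columns after the $m$th replaced by zero. Consider a simulated run in which each call is answered using $U^{(m)}$, where $m$ counts the draws $\xi=1$ so far, including the current call, capped at $T$.

Pad the run to exactly $N$ calls by calling $f$. Let $x_1,\dots,x_N$ be the queried upper-level points and $x_{N+1}$ the output. Let $m_t$ be the counter when $x_t$ is chosen.

Fix the algorithm's seed and the Bernoulli draws. The event $m_t=m$, and the point $x_t$ on that event, are determined by $U_1,\dots,U_m$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d_x-T$. Since $\|\varrho\|\le R_0$, Chebyshev's inequality and a union bound give

$$\Pr\big(w(x_t)\notin O_{m_t}\text{ for some }t\le N+1\big)\le\frac{16(N+1)TR_0^2}{d_x-T}\le\frac18$$

when $d_x$ is large.

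Outside this event, the real and simulated runs coincide, by induction on $t$ and the locality property. A call to $f$ uses only the first $m_t$ columns. A call with $\xi=1$ uses only the first $m_t+1$. No other call uses $U$.

Choose $c_0$ so that the permitted number of calls to $g_{a^*}$ is at most $T/(8\varpi)$. This is possible because $T/\varpi$ is of order $\Delta\sigma^2\epsilon^{-4-2e/p}$. Markov's inequality then gives $\Pr(m_{N+1}=T)\le1/8$.

Thus, with probability at least $3/4$, the real output satisfies $|w_T(\hat x)|<1/4$. By (24), $\mathbb E\|\nabla\varphi(\hat x)\|\ge3\epsilon/2$ on average over $U$. The same inequality therefore holds for some fixed $U$. ∎
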